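# Quadratic convergence of the Gauss–Newton method from most points near generic semiregular zeros, without constant rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual convergence theory of the Gauss–Newton method for singular systems assumes that the derivative has constant rank. We study the unmodified method near a semiregular zero of a $C^4$ map from $\mathbb R^n$ to $\mathbb R^m$, that is, a point of a manifold of zeros whose codimension $r$ equals the rank of the derivative there. Let $1\le r<\min\{m,n\}$. If the first two derivatives are generic among those that occur at such zeros, then the rank is not constant. We prove that the method nevertheless converges R-quadratically from all initial points within distance $\delta$, except for a fraction bounded by a positive power of $\delta$. The same holds for every real analytic system, at almost every such zero, after multiplication by almost any affine matrix function. We also show that generic systems have a whole ball of convergence if and only if $|m-n|\ge r-1$.

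*Keywords:* Gauss–Newton method; Moore–Penrose inverse; Nonisolated solution; Local convergence; Convergence ball

## 1. Introduction

Consider a system of equations

$$F(x)=0,\tag{1.1}$$

where $F:D\subseteq\mathbb R^n\to\mathbb R^m$ is smooth and $D$ is open. The Gauss–Newton method (GNM), in the form proposed by Ben-Israel [1], is

$$x_{k+1}=G(x_k),\qquad G(x):=x-F'(x)^\dagger F(x),\tag{1.2}$$

where $\dagger$ denotes the Moore–Penrose inverse. It coincides with Newton's method wherever $F'(x)$ is invertible.

For singular systems, Häußler [11] obtained a convergence criterion of Kantorovich type. Hu, Shen and Li [12] sharpened it and deduced a convergence ball. Analytic systems were treated by Dedieu and Kim [5], and more general Lipschitz and majorant conditions in [7,15]. In all these results the rank of $F'$ is constant in the region considered, either by assumption or as a consequence of the assumptions. The reason is that $F'(x)^\dagger$ is unbounded near any point where the rank drops.

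Constant rank asks much more than regularity of the solution set. Following Zeng [18], a zero $x^*$ is *semiregular of rank $r$* if $\operatorname{rank}F'(x^*)=r$ and the zeros near $x^*$ form a $C^1$ manifold of dimension $n-r$. If $r<\min\{m,n\}$, the rank typically jumps to $\min\{m,n\}$ off this manifold. Quadratic convergence is then known for modified methods, such as the Levenberg–Marquardt method [17] and Zeng's iteration [18], which truncates $F'(x)$ to rank $r$. The unmodified iteration is commonly expected to lose its speed, if it converges at all (see the introduction of [18]). Griewank's theory of singular zeros [8] and its extension [13] give linear convergence, under a hypothesis that excludes semiregular zeros.

In the present paper we show that, generically, (1.2) needs no modification. Let $1\le r<\min\{m,n\}$, and let $x^*$ be a semiregular zero of rank $r$. We prove that, for $1\le K\le\delta^{-1/2}$, GNM converges to a zero $x_\infty$ with

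$$\|x_k-x_\infty\|\le (K\delta)^{2^k}\quad\text{for each }k\ge0,\tag{1.3}$$

from all points within distance $\delta$ of $x^*$ except for a fraction $O(K^{-\gamma})$, where $\gamma>0$. This holds in each of the following cases.

* $F$ is $C^4$, and $(F'(x^*),F''(x^*))$ lies outside a closed null subset of the manifold of all pairs that occur at such zeros (Corollary 3.1).
* $F=Rf$, where $f$ is an arbitrary real analytic system, $R(x)$ is almost any affine matrix function with $m$ rows, and $x^*$ is almost any semiregular zero of $f$ of rank $r$ (Corollary 3.2). Here the solution manifold is prescribed and need not be generic in any sense.

Square, underdetermined and overdetermined systems are all covered. Every $F'(x_k)$ has full rank while $F'(x_\infty)$ does not, so (1.3) holds although $\|F'(x_k)^\dagger\|\to\infty$. In Section 4 we show that, for generic systems, the exceptional initial points disappear exactly when $|m-n|\ge r-1$. Genericity cannot be omitted (Example 3.1). Least squares solutions with nonzero residual are not considered.

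We close with a word on the proof. To leading order, GNM moves the direction of the residual by a rational map of projective space, and a step can go wrong only when this direction is near a certain hypersurface. We show that generically an orbit segment of prescribed length meets the hypersurface at most $r-1$ times. It follows that, for most initial points, the losses caused by close returns accumulate more slowly than the gains from squaring the residual.

Several ingredients have precedents. The dynamics of directions at singular zeros was studied by Griewank and Osborne [9]. Sorting orbits by the depths of their returns is an idea from one-dimensional dynamics [2]. Specialization is used to study generic endomorphisms in [6], and randomizing a system by a constant matrix is standard in numerical algebraic geometry [16].

## 2. Preliminaries

Throughout, $1\le r<\min\{m,n\}$, $d=n-r$ and $\mu=\min\{m,n\}-r$. Norms are Euclidean, $\mathbf B(x,\delta)$ is the open ball, $|E|$ is the Lebesgue measure of a set $E$, and $\mathbb P=\mathbb P^{r-1}(\mathbb C)$. We first construct the rational map that will play the role of a majorizing function.

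Let $B$ be a real $m\times n$ matrix of rank at most $\mu$. Write $\det(tI-B^\top B)=t^n+b_1t^{n-1}+\cdots+b_n$, and put $b_0=1$ and $\Delta(B)=b_\mu$. Then $B$ has rank $\mu$ if and only if $\Delta(B)\ne0$, and in that case (see [4])

$$B^\dagger=-\frac1{\Delta(B)}\sum_{i=0}^{\mu-1}b_i(B^\top B)^{\mu-1-i}B^\top.\tag{2.1}$$

Let $L$ be $r\times n$ and $M_0$ be $m\times r$, both of rank $r$, so that $L^\dagger=L^\top(LL^\top)^{-1}$ and $M_0^\dagger=(M_0^\top M_0)^{-1}M_0^\top$. For an $m\times n$ matrix $W$ and $w\in\mathbb R^r$, set

$$B=B(L,M_0,W)=(I-M_0M_0^\dagger)W(I-L^\dagger L),\qquad \Xi(L,M_0,W,w)=-(I-B^\dagger W)L^\dagger w.\tag{2.2}$$

The rank of $B$ is at most $\mu$. Writing $\xi=-L^\dagger w+h$ with $h\in\ker L$, one sees that $\Xi$ is the least norm solution of the problem

$$\text{minimize }\|(I-M_0M_0^\dagger)W\xi\|\quad\text{subject to }L\xi=-w.\tag{2.3}$$

If $\Delta(B)\neq0$, then the minimum is zero when $m\le n$, and the minimizer is unique when $m>n$.

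For complex data we take the above rational formulas, with transposes, as the definitions of $L^\dagger$, $M_0^\dagger$ and $B^\dagger$. By (2.1), we still have

$$LB^\dagger=0,\qquad B^\dagger M_0=0,\qquad L\,\Xi=-w.\tag{2.4}$$

Let $\mathcal A$ be the set of complex quadruples $a=(L,H,M_0,M_1)$ with $\det(LL^\top)\det(M_0^\top M_0)\ne0$. Here $H:\mathbb C^n\times\mathbb C^n\to\mathbb C^r$ is symmetric and bilinear, and $M_1$ is a linear map from $\mathbb C^n$ to the $m\times r$ matrices. Let $\mathcal A_{\mathbb R}$ be the set of real points of $\mathcal A$.

Given $a$ and $w$, define the matrix $W=W(w)$ by $Wh=M_1[h]w$. Write $B(a,w)$, $\Delta(a,w)$ and $\xi(a,w)$ for the resulting $B$, $\Delta(B)$ and $\Xi$, and put

$$Q(a,w)=\tfrac12H[\xi,\xi]-M_0^\dagger W\xi,\qquad P(a,w)=\Delta(a,w)^{3r+1}\det\partial_wQ(a,w).\tag{2.5}$$

The map $Q$ is homogeneous of degree 2 in $w$. The functions $\Delta^2Q$, $P/\Delta$ and $P$ are homogeneous polynomials in $w$ whose coefficients are regular on $\mathcal A$. Let $\kappa$ be the degree of $P$ in $w$. Since $(\partial_wQ)w=2Q$, the vector $Q$ is defined and nonzero wherever $P\ne0$.

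**Lemma 2.1.** (i) *For each real pair $(L,H)$ with $\operatorname{rank}L=r$, there is $a=(L,H,M_0,M_1)\in\mathcal A$ with $P(a,\cdot)\not\equiv0$.*

(ii) *For each $g\in GL_r(\mathbb C)$, there is an automorphism $\tau_g$ of $\mathcal A$ that changes only $M_1$ and satisfies*

$$Q(\tau_ga,w)=Q(a,gw),\qquad P(\tau_ga,w)=(\det g)P(a,gw).\tag{2.6}$$

**Proof.** (i) Choose a real $(m-r)\times n$ matrix $V$ of rank $\mu$ with $VL^\dagger=0$. Take

$$M_0=\binom{I_r}{0},\qquad M_1[h]w=\binom{\operatorname{diag}(w)Lh-\frac12H[L^\dagger w,h]}{w_1Vh}.$$

For real $w$ with $w_1\ne0$, we get $\Delta\neq0$, $\xi=-L^\dagger w$ and $Q=(w_1^2,\dots,w_r^2)$.

(ii) Let $U=I+L^\dagger(g-I)L$. Its inverse is obtained by replacing $g$ with $g^{-1}$. Define $\tau_ga$ by replacing $M_1$ with

$$M_1^g[h]w=M_1[Uh]gw+\tfrac12M_0H[h+Uh,\,L^\dagger(g-I)w].$$

This is an invertible affine change of $M_1$, and both it and its inverse are regular on $\mathcal A$.

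The matrix $U$ is the identity on $\ker L$, and $UL^\dagger=L^\dagger g$. Hence $B(\tau_ga,w)=B(a,gw)$. By (2.4), the vector $\eta=\xi(\tau_ga,w)$ satisfies

$$U\eta=\xi(a,gw),\qquad \eta-U\eta=L^\dagger(g-I)w.$$

Therefore

$$Q(\tau_ga,w)=\tfrac12H[\eta,\eta]-M_0^\dagger M_1[U\eta]gw-\tfrac12H[\eta+U\eta,\eta-U\eta]=Q(a,gw).$$

The identity for $P$ follows by the chain rule. $\square$

We use three standard facts from algebraic geometry. For the first two see [10], and for the third see [14].

* A projection along a projective factor maps Zariski closed sets to Zariski closed sets.
* If $Z\to\mathcal B$ is a morphism, $\mathcal B$ is irreducible and $\dim Z\le\dim\mathcal B+i$, then the general fibre has dimension at most $i$. It is empty if $i<0$.
* If the dimensions of two algebraic subsets of $\mathbb P\times\mathbb P$ sum to less than $2(r-1)$, then a general translate of one under $GL_r\times GL_r$ misses the other.

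**Lemma 2.2.** *Let $Y\subseteq X\subseteq\mathbb P\times\mathbb P$ be Zariski closed, with $\dim X\le r-1$ and $\dim Y\le r-2$, and let $N\ge1$. There is $g\in GL_r(\mathbb C)$ with the following property. If $(u_k,u_k')\in X$ for $0\le k<N$, and $u_{k+1}=gu_k'$ for $0\le k<N-1$, then at most $r-1$ terms of this sequence lie in $Y$.*

**Proof.** Take a general pair of bases $e_0,\dots,e_{r-1}$ and $e'_0,\dots,e'_{r-1}$ of $\mathbb C^r$. Let $E_i\subseteq\mathbb P$ be spanned by $e_0,\dots,e_i$, and let $E_j'$ be spanned by $e_j',\dots,e'_{r-1}$. Since $\dim(E_i\times E_j')=r-1+i-j$, we have

$$X\cap(E_i\times E'_j)=\emptyset\ \text{ if }j>i,\qquad Y\cap(E_i\times E'_j)=\emptyset\ \text{ if }j\ge i.\tag{2.7}$$

Define $g_\varepsilon$ by $g_\varepsilon e_i'=\varepsilon^ie_i$. Suppose that for every $\varepsilon>0$ there is a sequence for $g_\varepsilon$ with at least $r$ terms in $Y$. Letting $\varepsilon\to0$ along a subsequence, we obtain limits $(u_k,u_k')\in X$, at least $r$ of which lie in $Y$.

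Let $i_k$ be the least index with $u_k\in E_{i_k}$, and let $j_k$ be the largest index with $u_k'\in E'_{j_k}$. By (2.7), $j_k\le i_k$, and the inequality is strict for terms in $Y$.

The $j_k$-th coordinate of $u'_k$ in the basis $(e_i')$ is nonzero. Hence, for $i>j_k$, the ratio of the $i$-th to the $j_k$-th coordinate of the points approximating $u_{k+1}$, in the basis $(e_i)$, is $O(\varepsilon^{i-j_k})$. It follows that $i_{k+1}\le j_k$. Thus

$$r-1\ge i_0\ge j_0\ge i_1\ge\cdots\ge j_{N-1}\ge0,$$

with at least $r$ strict inequalities. This is impossible. $\square$

Let $\mathcal V$ be an irreducible complex algebraic set of pairs $(L,H)$ that contains a real pair with $\operatorname{rank}L=r$. The set $\mathcal B=\{a\in\mathcal A:(L,H)\in\mathcal V\}$ is irreducible. Let $\Gamma$ be the Zariski closure in $\mathcal B\times\mathbb P\times\mathbb P$ of

$$\{(a,[w],[Q(a,w)]):a\in\mathcal B,\ P(a,w)\ne0\}.$$

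We call $a\in\mathcal B$ *$N$-generic* (relative to $\mathcal V$) if both of the following hold:

* $P(a,\cdot)\not\equiv0$;
* whenever $u_0,\dots,u_N\in\mathbb P$ satisfy $(a,u_k,u_{k+1})\in\Gamma$ for all $k<N$, we have $P(a,u_k)=0$ for at most $r-1$ indices $k<N$.

**Proposition 2.1.** *For each $N$, the points that are not $N$-generic form a proper Zariski closed subset of $\mathcal B$.*

**Proof.** The first condition fails on a closed set, which is proper by Lemma 2.1(i). The second fails on the projection of a closed subset of $\mathcal B\times\mathbb P^{\times(N+1)}$, hence on a closed set. Since $\mathcal B$ is irreducible, it remains to find one point that satisfies the second condition.

The variety $\Gamma$ is irreducible of dimension $\dim\mathcal B+r-1$, and $\Gamma\cap\{P=0\}$ has smaller dimension. So for general $a$, the fibres $X$ and $Y$ of these two sets over $a$ satisfy the hypotheses of Lemma 2.2. Let $g$ be given by that lemma. By (2.6),

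$$(\tau_ga,u,u')\in\Gamma\iff(gu,u')\in X.$$

For such a triple, $P(\tau_ga,u)=0$ if and only if $(gu,u')\in Y$. Applying Lemma 2.2 to the pairs $(gu_k,u_{k+1})$ shows that $\tau_ga$ satisfies the second condition. $\square$

Finally, we recall the Remez inequality of Brudnyi and Ganzburg [3].

**Proposition 2.2.** *Let $p$ be a real polynomial of degree at most $\kappa$, let $V$ be the unit ball of $\mathbb R^r$, and let $E\subseteq V$ have positive measure. Then $\sup_V|p|\le(4r|V|/|E|)^\kappa\sup_E|p|$.*

## 3. Convergence analysis of the GNM from most initial points

**Definition 3.1.** Let $x^*$ be a semiregular zero of rank $r$. We say that GNM *converges quadratically from most points near $x^*$* if there are $C,\gamma>0$ with the following property. Whenever $\delta>0$ and $1\le K\le\delta^{-1/2}$, for all $x_0\in\mathbf B(x^*,\delta)$ outside a set of measure at most $CK^{-\gamma}\delta^n$:

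* the sequence (1.2) is well defined, and $\operatorname{rank}F'(x_k)=\min\{m,n\}$ for each $k$;
* it converges to a zero $x_\infty$ with $\operatorname{rank}F'(x_\infty)=r$, and (1.3) holds;
* $\log\|F(x_{k+1})\|/\log\|F(x_k)\|\to2$.

In particular, taking $K=\delta^{-1/2}$ gives $\|x_k-x_\infty\|\le\delta^{2^{k-1}}$ outside a fraction $O(\delta^{\gamma/2})$ of the ball.

Until the end of the proof of Theorem 3.1, we assume that near $x^*$

$$F(x)=M(x)\Phi(x),\qquad \Phi(x^*)=0,\qquad\operatorname{rank}\Phi'(x)=\operatorname{rank}M(x)=r,\tag{3.1}$$

where $\Phi$ is a $C^4$ map into $\mathbb R^r$ and $M$ is a $C^3$ function with values in the $m\times r$ matrices. Lemma 3.3 below shows that every semiregular zero of a $C^4$ map has this form. Put

$$a(x)=(\Phi'(x),\Phi''(x),M(x),M'(x)).$$

We also fix $\mathcal V$ as in Section 2 such that

$$(\Phi'(p),\Phi''(p))\in\mathcal V\quad\text{for each zero }p\text{ near }x^*.\tag{3.2}$$

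The space of all pairs $(L,H)$ is always a possible choice of $\mathcal V$.

Choose a linear map $\pi:\mathbb R^n\to\mathbb R^d$ of norm 1 that is injective on $\ker\Phi'(x^*)$. We use the local coordinates

$$(y,v)=(\Phi(x),\pi(x-x^*)),$$

with inverse $x=\chi(y,v)$. Fix $\varepsilon_0>0$ such that all of the above is valid on a neighbourhood of $\{\|y\|\le2\varepsilon_0,\ \|v\|\le2\varepsilon_0\}$. Write $a_v=a(\chi(0,v))\in\mathcal B$.

Let $\bar\nu$ be a large integer. To a point $x$ with $y\ne0$ we attach two numbers:

* its *level* $l(x)$ is the integer $l$ with $2^{-l-1}<\|y\|\le2^{-l}$;
* its *depth* $\nu(x)$ is the least integer $\nu\ge\bar\nu$ with $|P(a_v,y/\|y\|)|\ge2^{-\nu}$, or $\infty$ if there is none.

For a Borel set $E$, measured in the coordinates $(y,v)$, define its *size* by

$$\langle E\rangle=\sup_l\,2^{rl}\,|\{x\in E:l(x)=l\}|.$$

Summing over the levels gives

$$|E\cap\{\|y\|\le\theta\}|\le2^{r+1}\theta^r\langle E\rangle\quad\text{for each }\theta>0.\tag{3.3}$$

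Below, the constants $c,c_1,c_2,\dots$ depend only on $m,n,r$. The constants $C,C_0$ may also depend on the system, and $C$ may change from line to line.

**Lemma 3.1.** *There is $c\ge1$ such that the following holds if $\bar\nu$ is large enough. Call $x$ admissible if $y\ne0$, $\|v\|\le\varepsilon_0$ and $c\nu(x)\le l(x)$. Let $x$ be admissible, with level $l$ and depth $\nu$, and let $(y_+,v_+)$ be the coordinates of $G(x)$. Then $F'(x)$ has full rank, $y_+\ne0$, and*

$$\|G(x)-x\|\le2^{c\nu-l},\qquad|l(G(x))-2l|\le c\nu,\tag{3.4}$$

$$\left\|\frac{y_+}{\|y_+\|}-\frac{Q(a_v,y)}{\|Q(a_v,y)\|}\right\|\le2^{-l/2}.\tag{3.5}$$

*Moreover, for each $\nu\geq\bar\nu$ and each Borel set $E$,*

$$\big\langle\{x\text{ admissible}:\nu(x)=\nu,\ G(x)\in E\}\big\rangle\le2^{c\nu}\langle E\rangle.\tag{3.6}$$

**Proof.** We first rescale the iteration. Let $x=\chi(\rho w,v)$, where $|\rho|$ is small and $\frac14\le\|w\|\le2$. Let $(L,H,M_0,M_1)=a(x)$ and $W=W(w)$. Then $F(x)=\rho M_0w$ and $F'(x)=M_0L+\rho W$, so

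$$F(x)+F'(x)\rho\xi=\rho\big(M_0(w+L\xi)+\rho W\xi\big)\quad\text{for each }\xi\in\mathbb R^n.\tag{3.7}$$

If $m\le n$, put

$$\tilde L=L+\rho M_0^\dagger W,\quad\tilde B=B(\tilde L,M_0,W),\quad\xi=\Xi(\tilde L,M_0,W,w),\quad\zeta=-M_0^\dagger W\xi.$$

Suppose that $\rho>0$ and $\Delta(\tilde B)\ne0$. Then $F'(x)=M_0\tilde L+\rho(I-M_0M_0^\dagger)W$ is surjective. The expression (3.7) vanishes exactly when $\tilde L\xi=-w$ and $(I-M_0M_0^\dagger)W\xi=0$. By (2.3), the Gauss–Newton step is $\rho\xi$.

If $m>n$, put

$$\tilde M=M_0+\rho WL^\dagger,\quad\tilde B=B(L,\tilde M,W),\quad\eta=\Xi(L,\tilde M,W,w),\quad\zeta=-\tilde M^\dagger W\eta,\quad\xi=\eta+\rho L^\dagger\zeta.$$

For $\rho>0$, every vector of $\mathbb R^n$ can be written uniquely as $\eta'+\rho L^\dagger\zeta'$ with $L\eta'=-w$. For this vector, (3.7) equals $\rho^2(\tilde M\zeta'+W\eta')$. Minimize its norm first over $\zeta'$ and then over $\eta'$. By (2.3), if $\Delta(\tilde B)\ne0$, the unique minimizer is $(\eta,\zeta)$. Hence $F'(x)$ is injective and the step is again $\rho\xi$.

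In both cases $w+L\xi=\rho\zeta$. Taylor's formula gives

$$(\rho^{-2}y_+,v_+)=T_\rho(w,v):=\left(\zeta+\int_0^1(1-t)\Phi''(x+t\rho\xi)[\xi,\xi]\,dt,\ \ v+\rho\pi\xi\right).\tag{3.8}$$

The functions $\Delta(\tilde B)$, $\Delta(\tilde B)\xi$ and $\Delta(\tilde B)\zeta$ are bounded in $C^2$ as functions of $(\rho,w,v)$, including at $\rho=0$. At $\rho=0$ we have

$$\Delta(\tilde B)=\Delta(a_v,w),\qquad T_0(w,v)=(Q(a_v,w),v).$$

We now estimate $T_\rho$. Constants $C$ will be absorbed by using $C\le2^{\bar\nu}\le2^\nu$. Let

$$Z_\nu=\{(w,v):\tfrac12\le\|w\|\le1,\ \|v\|\le\varepsilon_0,\ |P(a_v,w/\|w\|)|\ge2^{-\nu}\},$$

and fix $z=(w,v)\in Z_\nu$. Since $P/\Delta$ and $\Delta$ are bounded, both $|\Delta(a_v,w)|$ and $|\det\partial_wQ(a_v,w)|$ are at least $C^{-1}2^{-\nu}$.

On the region $|\rho|\le2^{-3\nu}$, $\|z'-z\|\le2^{-3\nu}$, it follows that $|\Delta(\tilde B)|\ge2^{-2\nu}$ and $\|\xi\|\le C2^{2\nu}$. In particular $\rho\xi$ is small, and $T_\rho(z')$ is defined. By the quotient and chain rules, $T_\rho(z')$ and its first two derivatives in $(\rho,z')$ are bounded there by $2^{c_1\nu}$.

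The derivative $T_0'(z)$ is block triangular, with diagonal blocks $\partial_wQ$ and $I$. Cramer's rule and the identity $(\partial_wQ)w=2Q$ give

$$\|T_0'(z)^{-1}\|\le2^{c_2\nu},\qquad\|Q(a_v,w)\|\ge2^{-c_2\nu-2}.\tag{3.9}$$

Let $c_3=c_1+c_2+3$ and $\rho=2^{-l}\le2^{-c_3\nu}$. Then $\|T_\rho(z)-T_0(z)\|\le2^{c_1\nu}\rho\le2^{-c_2\nu-3}$. Hence

$$2^{-c_2\nu-3}\le\rho^{-2}\|y_+\|\le2^{c_1\nu},\tag{3.10}$$

and the left side of (3.5) is at most $2^{c_3\nu-l}$. This proves (3.4) and (3.5) for large $c$.

On $\mathbf B(z,2^{-c_3\nu})$ we have $\|T_\rho'-T_0'(z)\|\le2^{-c_2\nu-1}$. By (3.9), $T_\rho$ is injective on this ball, and its inverse has Lipschitz constant at most $2^{c_2\nu+1}$. The set $Z_\nu$ is covered by at most $C2^{nc_3\nu}$ such balls. Therefore

$$|Z_\nu\cap T_\rho^{-1}(E')|\le2^{c_4\nu}|E'|\quad\text{for each Borel set }E'.$$

Take $E'=\{(w,v):(\rho^2w,v)\in E,\ \|w\|\le2^{c_1\nu}\}$. By (3.3), $|E'|\le2^{r+1+rc_1\nu}\langle E\rangle$. By (3.8) and (3.10), the scaling $(y,v)\mapsto(2^ly,v)$ maps the part of level $l$ of the set in (3.6) into $Z_\nu\cap T_\rho^{-1}(E')$. This proves (3.6) after enlarging $c$. $\square$

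From now on $c$ and $\bar\nu$ are fixed.

**Lemma 3.2.** *Suppose that $a(x^*)$ is $N$-generic. Then there are $\nu^*$ and $\varepsilon_1\in(0,\varepsilon_0]$ such that, among any $N$ consecutive iterates that are admissible and lie in $\mathbf B(x^*,\varepsilon_1)$, at most $r-1$ have depth greater than $\nu^*$.*

**Proof.** Otherwise there is a sequence of admissible segments $x_0,\dots,x_{N-1}$ tending to $x^*$, along which the depths at $r$ fixed indices tend to infinity. Put $x_N=G(x_{N-1})$. After passing to a subsequence, $[\Phi(x_k)]\to u_k$ in $\mathbb P$ for $0\le k\le N$.

The levels tend to infinity and $\Gamma$ is closed, so (3.5) gives $(a(x^*),u_k,u_{k+1})\in\Gamma$ for all $k<N$. Also $P(a(x^*),u_k)=0$ at the $r$ fixed indices. This contradicts $N$-genericity. $\square$

We can now state the main theorem. By Proposition 2.1, its hypothesis excludes only a proper algebraic subset of $\mathcal B$.

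**Theorem 3.1.** *There is an integer $N$, depending only on $m,n,r$, with the following property. If (3.1) and (3.2) hold and $a(x^*)$ is $N$-generic, then GNM converges quadratically from most points near $x^*$. The exponent $\gamma$ depends only on $m,n,r$.*

**Proof.** Let $\Lambda=\kappa(cd+c+2)$, and choose $N$ such that

$$(1+\Lambda)^{r-1}(5/4)^N\le(3/2)^N.\tag{3.11}$$

Take $\nu^*$ and $\varepsilon_1$ from Lemma 3.2. Shrink $\varepsilon_1$ so that $\mathbf B(x^*,\varepsilon_1)$ lies in the coordinate neighbourhood, and $\max_{\|w\|\le1}|P(a_v,w)|$ is bounded away from zero for $\|v\|\le\varepsilon_1$. Put

$$c_5=(1+\Lambda)^N,\qquad c_6=3c\Lambda c_5,\qquad t=\frac{\log_2K}{2c_6}.$$

For bounded $K$ the assertion is trivial, since $C$ may be enlarged. So we assume that $K$ is large. Then $\delta\le K^{-2}$ is small and $t\ge\max\{4\nu^*,\bar\nu\}$.

Along an orbit, write

$$l_j=l(x_j),\qquad\nu_j=\nu(x_j),\qquad s_j=t+\nu_0+\cdots+\nu_{j-1}.$$

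Let $\Omega_k$ be the set of $x_0\in\mathbf B(x^*,\delta)$ with $\Phi(x_0)\ne0$ such that, for each $j<k$, the point $x_j$ is admissible, lies in $\mathbf B(x^*,\varepsilon_1)$, and satisfies $\nu_j\le\Lambda s_j$. The set $\Omega_0$ has full measure in the ball.

*Step 1: orbits starting in $\Omega_k$.* Let $x_0\in\Omega_k$. For each $j<k$ we have $s_{j+1}\le(1+\Lambda)s_j$. If $\nu_j\le\nu^*$, we have the better bound $s_{j+1}\le\frac54s_j$. By Lemma 3.2 and (3.11), each complete block of $N$ steps multiplies $s_j$ by at most $(3/2)^N$. Hence

$$s_j\le c_5(3/2)^jt\quad\text{for each }j\le k.\tag{3.12}$$

By (3.4), $l_{j+1}\ge2l_j-c\Lambda s_j$ for $j<k$. Since $\sum_{i\ge0}(3/4)^i=4$, we obtain $l_j\ge2^j(l_0-2c\Lambda c_5t)$. Using (3.12) once more gives

$$l_j-c\Lambda s_j\ge2^j(l_0-c_6t)\quad\text{for each }j\le k.$$

Now $2^{-l_0}\le C_0\delta$ and $2^{c_6t}=K^{1/2}$. For $K\ge4C_0^2$, it follows that

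$$2^{c\Lambda s_j-l_j}\le(K\delta/2)^{2^j}\quad\text{for each }j\le k.\tag{3.13}$$

Together with (3.4), this yields

$$\|x_k-x_i\|\le\sum_{j=i}^{k-1}(K\delta/2)^{2^j}\le(K\delta)^{2^i}\quad\text{for each }i\le k.\tag{3.14}$$

In particular $\|x_k-x^*\|\le2/K<\varepsilon_1$. If $\nu_k\le\Lambda s_k$, then (3.13) also shows that $x_k$ is admissible. Consequently

$$\Omega_k\setminus\Omega_{k+1}=\{x_0\in\Omega_k:\nu_k>\Lambda s_k\}.\tag{3.15}$$

Suppose that $x_0\in\bigcap_k\Omega_k$. By (3.14), the iterates converge to a point $x_\infty$, and (1.3) holds. By (3.13), $l_k\ge2^k$, so $\Phi(x_\infty)=0$. The assertions about ranks follow from Lemma 3.1 and (3.1). Finally, $|l_{k+1}-2l_k|=O((3/2)^k)$, and $\|F(x_k)\|$ is comparable to $2^{-l_k}$. This gives the last assertion of Definition 3.1.

*Step 2: the measure of the other points.* Apply Proposition 2.2 to $P(a_v,\cdot)$ for each fixed $v$, and integrate over $v$. For $h\ge\bar\nu$ and $\theta>0$, we get

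$$\big\langle\{x:\nu(x)>h,\ \|v\|\le\min\{\theta,\varepsilon_1\}\}\big\rangle\le C2^{-h/\kappa}\theta^d.\tag{3.16}$$

Fix $k\ge0$ and a sequence of depths $\nu_0,\dots,\nu_{k-1}$, with sum $\sigma$. Let $E$ be the set of points of $\Omega_k\setminus\Omega_{k+1}$ whose orbits begin with these depths. By (3.4), levels do not decrease along admissible iterates. So for $x_0\in E$,

$$\|x_k-x^*\|\le\delta+C_0\delta\sum_{j<k}2^{c\nu_j}\le C2^{c\sigma}\delta.$$

By (3.15), $x_k$ therefore belongs to the set in (3.16), with $h=\Lambda(t+\sigma)$ and $\theta=C2^{c\sigma}\delta$. Applying (3.6) $k$ times, and using the definition of $\Lambda$, we obtain

$$\langle E\rangle\le C\,2^{c\sigma}\,2^{-\Lambda(t+\sigma)/\kappa}\,2^{cd\sigma}\delta^d\le C4^{-t-\sigma}\delta^d.$$

By (3.3), $|E|\le C4^{-t-\sigma}\delta^n$. Here $C$ does not depend on $k$ or on the depths.

The sum of $4^{-\sigma}$ over all $k$-tuples of positive integers is $3^{-k}$. Summing also over $k$ gives

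$$\Big|\Omega_0\setminus\bigcap_k\Omega_k\Big|\le C4^{-t}\delta^n=CK^{-1/c_6}\delta^n.$$

Returning from the coordinates $(y,v)$ to $x$ changes only $C$. The theorem follows with $\gamma=1/c_6$. $\square$

We next express the hypothesis in terms of $F$ alone. Let $\mathcal J$ be the set of real pairs $(J_1,J_2)$, where $J_1$ is an $m\times n$ matrix of rank $r$, and $J_2$ is a symmetric bilinear map into $\mathbb R^m$ with

$$J_2[\ker J_1,\ker J_1]\subseteq\operatorname{im}J_1.$$

This is a vector bundle over the manifold of matrices of rank $r$. Define $\psi:\mathcal A_{\mathbb R}\to\mathcal J$ by

$$J_1=M_0L,\qquad J_2[h,h]=M_0H[h,h]+2M_1[h]Lh.$$

**Lemma 3.3.** *The map $\psi$ is a surjective submersion. If $x^*$ is a semiregular zero of rank $r$ of a $C^4$ map $F$, then $(F'(x^*),F''(x^*))\in\mathcal J$. Every preimage of this pair under $\psi$ equals $a(x^*)$ for some factorization (3.1).*

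**Proof.** The map $(L,M_0)\mapsto M_0L$ is a submersion onto the matrices of rank $r$. For fixed $(L,M_0)$, the linear map $(H,M_1)\mapsto J_2$ is onto the fibre. Indeed, one may take

$$H=M_0^\dagger J_2,\qquad M_1[h]w=(I-M_0M_0^\dagger)J_2[h-\tfrac12L^\dagger Lh,\,L^\dagger w].$$

This proves the first assertion.

Let $S$ be the zero manifold of $F$. Let $\Phi$ be any $C^4$ submersion into $\mathbb R^r$ that vanishes on $S$, for example one formed by $r$ suitable components of $F$. Comparing dimensions shows that $\Phi^{-1}(0)=S$ near $x^*$. In the coordinates $(y,v)$, any $C^4$ map $\Psi$ that vanishes on $S$ satisfies

$$\Psi=M_\Psi\Phi,\qquad M_\Psi(y,v)=\int_0^1\partial_y\Psi(ty,v)\,dt.\tag{3.17}$$

Taking $\Psi=F$ gives (3.1), and then $(F'(x^*),F''(x^*))=\psi(a(x^*))\in\mathcal J$.

Now let $a=(L,H,M_0,M_1)$ be any preimage of this pair, and choose

$$\Phi(x)=\big(M_0^\dagger-M_0^\dagger M_1[x-x^*]M_0^\dagger\big)F(x).$$

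Then $\Phi'(x^*)=L$ and $\Phi''(x^*)=H$. The map $\Psi=F-(M_0+M_1[x-x^*])\Phi$ vanishes on $S$, and its first two derivatives vanish at $x^*$. Hence $M_\Psi$ and its first derivative vanish at $x^*$. So $M=M_0+M_1[x-x^*]+M_\Psi$ gives the required factorization. $\square$

**Corollary 3.1.** *Let $1\le r<\min\{m,n\}$. There is an open subset $\mathcal J_0$ of full measure in $\mathcal J$ with the following property. If $x^*$ is a semiregular zero of rank $r$ of a $C^4$ map $F$, and $(F'(x^*),F''(x^*))\in\mathcal J_0$, then GNM converges quadratically from most points near $x^*$.*

**Proof.** Let $\mathcal V$ be the space of all pairs. By Proposition 2.1, the $N$-generic points form an open set of full measure in $\mathcal A_{\mathbb R}$. Its image $\mathcal J_0$ under the surjective submersion $\psi$ is open and has full measure. Apply Lemma 3.3 and Theorem 3.1. $\square$

A system with special structure may fall outside $\mathcal J_0$. The next result applies to every analytic system. Fix a degree $e\ge1$, and let $\mathcal R$ be the space of $m\times m'$ matrices whose entries are real polynomials in $x$ of degree at most $e$.

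**Corollary 3.2.** *Let $f:D\to\mathbb R^{m'}$ be real analytic, and let $S$ be the manifold of its semiregular zeros of rank $r$, where $1\le r<\min\{m,n\}$. For almost every $R\in\mathcal R$, the following holds at almost every $x^*\in S$. The system $F=Rf$ has the same zeros as $f$ near $x^*$, and GNM for $F$ converges quadratically from most points near $x^*$.*

**Proof.** By (3.17), $S$ is covered by countably many connected open pieces $S'$ near which $f=M_f\Phi$, where $\Phi$ is an analytic submersion and $M_f$ is analytic of rank $r$. It suffices to treat one piece.

Let $\mathcal V$ be the complex Zariski closure of $\{(\Phi'(p),\Phi''(p)):p\in S'\}$. It is irreducible, because the complex-valued analytic functions on $S'$ form an integral domain.

Let $a_R(p)$ be the quadruple attached to the factorization $F=(RM_f)\Phi$. For fixed $p$, the values $R(p)$ and $R'(p)$ are arbitrary and $M_f(p)$ is injective. So $(M_0,M_1)$ takes all real values as $R$ varies. Hence the quadruples $a_R(p)$ are Zariski dense in $\mathcal V\times\{(M_0,M_1)\}$.

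By Proposition 2.1, there is a polynomial $\Theta$, not identically zero on this variety, such that every point of the variety with $\Theta\ne0$ lies in $\mathcal B$ and is $N$-generic. Then $\Theta(a_R(p))$ is a nonzero analytic function on the connected manifold $\mathcal R\times S'$, so its zero set is null. Fubini's theorem and Theorem 3.1 finish the proof. $\square$

**Remark 3.1.** The multiplier $R$ is chosen once, and the iteration is deterministic. With $m=n$ and $e=1$, Corollary 3.2 concerns the classical Newton method, and almost every $R$ works for all ranks $1\le r<n$ at once. The dimension of the solution set need not be known.

The following example shows that semiregularity alone does not suffice.

**Example 3.1.** Let $F(u,v)=(y,\ y^2+y^3v)$, where $y=u+u^2$. The origin is a semiregular zero of rank 1. For $0<|u_0|<\frac14$, GNM reads

$$u_{k+1}=\frac{u_k^2}{1+2u_k},\qquad v_{k+1}=3v_k+\frac1{y_k}.$$

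Here $0<u_1\le\frac18$, and $0<u_{k+1}\le u_k^2$ for $k\ge1$. Hence $v_k=3^k\big(v_0+\sum_{j<k}3^{-j-1}/y_j\big)\to\infty$. So GNM diverges from every nearby point that is not already a zero.

## 4. Convergence balls of the GNM

We say that GNM *has a convergence ball at $x^*$* if there are $\delta,C>0$ such that, for each $x_0\in\mathbf B(x^*,\delta)$, the iterates converge to a zero $x_\infty$ and

$$\|x_k-x^*\|\le C\|x_0-x^*\|,\qquad\|x_{k+1}-x_\infty\|\le C\|x_k-x_\infty\|^2\quad\text{for each }k\ge0.\tag{4.1}$$

**Lemma 4.1.** *Suppose that (3.1) holds and that $\Delta(a(x^*),w)\ne0$ for each real $w\ne0$. Then GNM has a convergence ball at $x^*$.*

**Proof.** Use (3.8) with $\rho=\|\Phi(x)\|$ and $\|w\|=1$. By compactness, $\Delta(\tilde B)$ is bounded away from zero for $x$ near $x^*$. So $\xi$ and $\zeta$ are bounded, and

$$\|G(x)-x\|\le C\|\Phi(x)\|,\qquad\|\Phi(G(x))\|\le C\|\Phi(x)\|^2.$$

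These inequalities also hold at zeros, which are fixed by $G$. For small $\delta$, induction shows that $\|\Phi(x_k)\|$ is at least halved at each step and that the first inequality in (4.1) holds. Thus the iterates converge to a zero $x_\infty$. Summing the steps gives

$$\|x_{k+1}-x_\infty\|\le C\|\Phi(x_{k+1})\|\le C\|\Phi(x_k)\|^2\le C\|x_k-x_\infty\|^2.\qquad\square$$

**Theorem 4.1.** *Let $1\le r<\min\{m,n\}$, and consider $C^4$ maps $F$ with a semiregular zero $x^*$ of rank $r$.*

(i) *If $|m-n|\ge r-1$, there is an open set $\mathcal J_1\subseteq\mathcal J$ of full measure such that GNM has a convergence ball at $x^*$ whenever $(F'(x^*),F''(x^*))\in\mathcal J_1$.*

(ii) *If $|m-n|<r-1$, there is a nonempty open set $\mathcal J_2\subseteq\mathcal J$ such that $G$ is unbounded in every neighbourhood of $x^*$ whenever $(F'(x^*),F''(x^*))\in\mathcal J_2$. In particular, there is then no convergence ball.*

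**Proof.** Let $q=|m-n|+1$.

(i) Fix $(L,H,M_0)$ and $w\ne0$. The map $M_1\mapsto B(a,w)$ is linear, and it is onto the space of linear maps from $\ker L$ to $(\operatorname{im}M_0)^\perp$. In that space, the maps of rank less than $\mu$ have codimension $q$. Hence the semialgebraic set

$$\{(a,w)\in\mathcal A_{\mathbb R}\times\mathbb R^r:\|w\|=1,\ \Delta(a,w)=0\}$$

has dimension at most $\dim\mathcal A_{\mathbb R}+r-1-q<\dim\mathcal A_{\mathbb R}$. Its projection to $\mathcal A_{\mathbb R}$ is closed and null. Let $\mathcal J_1$ be the image of the complement under $\psi$, and apply Lemmas 3.3 and 4.1.

(ii) Call $x$ a *pole* of $F$ if the linear equation $F(x)+F'(x)h=0$ has no solution, while the corresponding equation is solvable at each point of some sequence $x^{(i)}\to x$. At a pole, $\|G(x^{(i)})\|\to\infty$, since otherwise a subsequence of the steps would converge to a solution at $x$. Poles are preserved by invertible affine changes of the unknowns and invertible linear changes of the equations.

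We first construct a model with a stable pole. We have $q\le r-1$. For $u\in\mathbb R^r$, let $V(u)$ be the $(m-r)\times d$ block diagonal matrix with blocks $u_rI_{\mu-1}$ and $(u_1,\dots,u_q)$. The second block is a row if $m\le n$, and a column if $m>n$. With $e_i$ denoting standard basis vectors, put

$$\widehat F(u,v)=(u,\ V(u)v+u_r^2e_\mu).$$

The origin is a semiregular zero of $\widehat F$ of rank $r$.

Consider any map that is $C^2$-close to $\widehat F$ near $\bar x=(e_r,0)$. The leading principal block of order $\min\{m,n\}-1$ of its derivative is invertible there. Eliminating the corresponding unknowns reduces its linearized equation to

$$\Sigma(x)h'=b(x),$$

where the Schur complement $\Sigma(x)$ is a row or a column with $q$ entries. For $\widehat F$ itself, $\Sigma=(u_1,\dots,u_q)$ and $b=u_r^2e_1$, where $b$ is a scalar in the row case.

Hence, for the nearby map, $\Sigma$ is a submersion with a zero $x$ near $\bar x$, and $b(x)\ne0$. For small $t\ne0$, the implicit function theorem gives points $x^{(t)}\to x$ such that $\Sigma(x^{(t)})=(t,0,\dots,0)$ in the row case, and $\Sigma(x^{(t)})=t\,b(x^{(t)})$ in the column case. The reduced equation is solvable at $x^{(t)}$ but not at $x$. So $x$ is a pole.

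Now let $\mathcal J_2$ be a small neighbourhood of $(\widehat F'(0),\widehat F''(0))$ in $\mathcal J$, and suppose that $(F'(x^*),F''(x^*))\in\mathcal J_2$. Choose a matrix $A$ close to $I$ that maps $\operatorname{im}F'(x^*)$ onto $\mathbb R^r\times\{0\}$, and write $AF=(F_1,F_2)$. As $\varepsilon\to0$,

$$\big(\varepsilon^{-1}F_1(x^*+\varepsilon x),\ \varepsilon^{-2}F_2(x^*+\varepsilon x)\big)\longrightarrow\big(F_1'(x^*)x,\ \tfrac12F_2''(x^*)[x,x]\big)$$

in $C^2$ on bounded sets. The limit is close to $\widehat F$. Therefore $F$ has a pole within $O(\varepsilon)$ of $x^*$ for every small $\varepsilon>0$. $\square$

By (ii), the exceptional initial points in Corollary 3.1 cannot be removed in general. With enough redundant equations, however, both they and the exceptional zeros of Corollary 3.2 disappear.

**Corollary 4.1.** *Let $f:D\to\mathbb R^{m'}$ be $C^4$, and let $m\ge2n-1$. For almost every $R\in\mathcal R$, GNM for $Rf$ has a convergence ball at every semiregular zero of $f$ whose rank $r$ satisfies $1\le r<n$. Near each such zero, $Rf$ and $f$ have the same zeros.*

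**Proof.** It suffices to treat one of countably many pieces $S'$ of zeros of a fixed rank $r$, near which $f=M_f\Phi$ and on which $\ker\Phi'$ has a $C^1$ frame. For $p\in S'$, let $(L,H,M_0,M_1)$ be the quadruple attached to $Rf=(RM_f)\Phi$. For $\|w\|=1$, consider the linear map

$$(\zeta,h)\mapsto M_0\zeta+M_1[h]w\quad\text{on }\mathbb R^r\times\ker L.$$

Its $m\times n$ matrix is a $C^1$ function of $(R,p,w)$. For fixed $(p,w)$, it depends linearly and surjectively on $R$.

The noninjective matrices form finitely many manifolds of codimension at least $m-n+1\ge n$, whereas $(p,w)$ ranges over a manifold of dimension $n-1$. So the triples $(R,p,w)$ at which injectivity fails form finitely many $C^1$ manifolds of dimension less than $\dim\mathcal R$. Their projection to $\mathcal R$ is null. For every other $R$, we have $\operatorname{rank}M_0=r$ and $\operatorname{rank}B=\mu$ at all $(p,w)$. Thus (3.1) holds and Lemma 4.1 applies. $\square$
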